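# Hidden and Accessible Quantum Correlations in Thermal States and Short-Time Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A many-body state can hold entanglement that an observer with few gates cannot recover. The gap between the computational and the ordinary conditional min-entropy measures this effect. Yángüez, Avidan, Kochanowski and Hahn asked whether nearly maximal gaps occur for Gibbs states of local Hamiltonians or after shallow dynamics. We show that the answer depends on the geometry of the interactions. Fix $\varepsilon>0$ and a polynomial bound on gates and copies. We construct all-to-all $n$-qubit Hamiltonians of constant locality and norm at most $n$ with the following property. At every temperature below a constant, across a balanced cut, the Gibbs state has conditional min-entropy at most $-(\frac12-\varepsilon)n$ and computational conditional min-entropy at least $(\frac12-\varepsilon)n$ per copy. The same gap arises after a constant-time quench under the Ising $q$-spin glass of large constant order. The constants depend on $\varepsilon$ and on the polynomial. In contrast, finite-range Hamiltonians with bounded couplings on a cubic lattice of any fixed dimension admit no extensive gap. At any fixed positive temperature, or after any fixed evolution time from a product state, and for every bipartition, a product channel with $n^{1+\varepsilon}$ gates attains the conditional min-entropy up to $o(n)$. No hardness assumption is used.

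## I. Hidden correlations in many-body systems

Many states studied in physics arise in one of two ways: a system equilibrates with a bath, or it evolves for a short time from a simple initial condition. Such states are specified by few parameters, and their correlations are created by few-body interactions. One might therefore expect these correlations to be within reach of an efficient observer.

The computational conditional min-entropy [1, 2] makes this expectation precise. It measures how well a bounded circuit acting on a subsystem $B$ can produce a maximally entangled state with a subsystem $A$. Yángüez, Avidan, Kochanowski and Hahn [1] showed that it can be almost maximal while the ordinary conditional min-entropy is almost minimal. Their examples are marginals of Haar-random states and, assuming the hardness of Learning With Errors, of pseudorandom states. They left open whether comparable separations arise for low- or intermediate-temperature Gibbs states of local Hamiltonians, or for shallow local dynamics.

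We answer this question in the two standard meanings of locality. If locality means few-body interactions, nearly maximal separations occur at constant temperature and at constant time. If it means finite range on a lattice, the separation is subextensive at every fixed temperature and time.

Several earlier lines of work are close to ours. Large gaps in efficient entanglement distillation are known for random and cryptographic constructions [3, 4]. Under cryptographic assumptions, entanglement entropy is hard to estimate for ground states of geometrically local Hamiltonians [5] and for constant-depth circuits [6]. Hamiltonian phase states have been proposed as a conjecturally pseudorandom ensemble [7]. Unconditional lower bounds on the cost of *preparing* low-energy or thermal states are known for the SYK model [8, 9] and for quantum spin glasses [10]. A nearly maximal min-entropy gap requires a different kind of estimate, because acceptance probabilities of order $2^{-n}$ must be controlled multiplicatively. Closeness in trace distance does not give such control. The same difficulty affects the lattice result, where exponentially rare events determine the quantity that the decoder has to match.

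### A. Complexity-constrained recovery

We use the model of [1]. Circuits are built from a fixed finite universal gate set, which we take to be closed under inverses. Ancillas in $|0\rangle$ and discarding are free, and circuits may depend arbitrarily on the state. For a channel $T:B\to A'$ with $A'\cong A$, let

$$F_T(\rho)=\langle\Omega|(\mathrm{Id}\otimes T)(\rho_{AB})|\Omega\rangle ,$$

where $|\Omega\rangle$ is maximally entangled on $AA'$. By [11] and [1],

$$H_{\min}(A|B)_\rho=-\log\Big(d_A\max_T F_T(\rho)\Big),\qquad H^{\mathrm c}_{\min}(A|B)_\rho=-\log\Big(d_A\max_{C(T)\le p(n)}F_T(\rho)\Big).$$

Here $C(T)$ is the gate count, and the polynomial $p$ is fixed before the state is chosen, as in [1]. For a balanced cut of $n$ qubits, both entropies lie in $[-n/2,n/2]$.

Our lower bounds also apply to observers who hold both subsystems. A *size-$p$ test* on $k$ copies applies at most $p(n)$ gates to all $kn$ qubits. It then either measures one qubit or projects at most $kn$ chosen pairs of qubits onto Bell pairs. We identify a test with its acceptance operator $M$.

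**Definition I.1.** An $n$-qubit state $\rho$ is *$(p,\varepsilon)$-featureless* if, for all $k\le p(n)$ and every size-$p$ test $M$ on $k$ copies,

$$\operatorname{Tr}[M\rho^{\otimes k}]\le 2^{\varepsilon kn}\,\frac{\operatorname{Tr}M}{2^{kn}} .$$

For a balanced cut, $F_T$ equals $2^{-kn}$ on $k$ maximally mixed copies. A $(p,\varepsilon)$-featureless state therefore satisfies

$$H^{\mathrm c}_{\min}(A^k|B^k)_{\rho^{\otimes k}}\ge k\left(\tfrac12-\varepsilon\right)n\qquad\text{for all }k\le p(n).\tag{1}$$

## II. Hidden correlations with all-to-all interactions

### A. Gibbs states

A Hamiltonian is $K$-local if it is a sum of terms acting on at most $K$ qubits each. We write $\rho_\beta=e^{-\beta H}/\operatorname{Tr}e^{-\beta H}$, and $S(A|B)$ for the conditional von Neumann entropy. The norm bound in the next theorem fixes the energy scale, so that constant temperature has its usual meaning.

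**Theorem II.1.** *For every $\varepsilon>0$ and every polynomial $p$ there are constants $K$ and $\beta_*$ with the following property. For every sufficiently large multiple $n$ of $K$, there are a $K$-local Hamiltonian $H$ on $n$ qubits with $\|H\|\le n$ and a balanced cut $A|B$ such that, for all $\beta\in[\beta_*,\infty]$, the state $\rho_\beta$ is $(p,\varepsilon)$-featureless and $S(A|B)_{\rho_\beta}\le-(\frac12-\varepsilon)n$. In particular, for all $k\le p(n)$,*

$$H_{\min}(A^k|B^k)_{\rho_\beta^{\otimes k}}\le-k\left(\tfrac12-\varepsilon\right)n,\qquad H^{\mathrm c}_{\min}(A^k|B^k)_{\rho_\beta^{\otimes k}}\ge k\left(\tfrac12-\varepsilon\right)n .$$

The proof is in Appendix C. The hidden entanglement is distillable in principle: by the hashing inequality [12], $\rho_\beta$ yields at least $(\frac12-\varepsilon)n$ Bell pairs per copy. An LOCC protocol with $p(n)$ gates in total obtains at most $\varepsilon kn+1$ pairs from $k\le p(n)$ copies at fidelity $1/2$. Indeed, on the maximally mixed input its output is separable and passes a test of $r$ Bell pairs with probability at most $2^{-r}$, so Definition I.1 applies.

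### B. Constant-time dynamics

For dynamics, a textbook model suffices. The Ising $q$-spin glass is

$$E_J(Z)=n^{-(q-1)/2}\sum_{i_1,\dots,i_q=1}^nJ_{i_1\dots i_q}Z_{i_1}\cdots Z_{i_q},$$

with independent standard Gaussian couplings. Its norm is $O(n)$ with high probability.

**Theorem II.2.** *Let $p(n)=n^a$ for an integer $a\ge1$, let $q\ge2a+8$ be even, and let $\varepsilon>0$. There is a constant $\tau_0$ such that, for every $\tau\ge\tau_0$ and every fixed balanced cut, with probability $1-2^{-\Omega(n)}$ the state*

$$|\psi\rangle=e^{-i\tau E_J(Z)}|+\rangle^{\otimes n}$$

*is $(p,\varepsilon)$-featureless and has $S(A|B)_\psi\le-(\frac12-\varepsilon)n$. It therefore obeys both min-entropy bounds of Theorem II.1.*

The proof is in Appendix B. These states are pure and are prepared by $O(n^q)$ Pauli rotations. At the price of an $\varepsilon n$ loss, they give a nearly maximal separation for efficiently preparable states without a cryptographic assumption. As in [1], the preparation cost is allowed to exceed $p(n)$.

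### C. Outline of the proofs

Following [1], we bound moments of large polynomial order and take a union bound over circuits. The work lies in the moment bound. We shift the Gaussian couplings in an imaginary direction, in the spirit of McBryan and Spencer [13]. The direction is chosen separately for each matrix element and suppresses all but a few of them.

The quench state has no evident parent Hamiltonian of constant locality, since flipping one spin changes its phase by a large amount. We therefore attach small clocks to the spins, as in Feynman's construction [14]. A clock slowly switches a spin off, and only then may the spin flip. Each move changes the phase very little, so a polynomial of degree two in the couplings implements it approximately. We construct the imaginary shift to be Lipschitz in the spins. This lets the moment bound survive the approximation, even for exponentially small probabilities.

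## III. Accessible correlations on lattices

Now place the $n$ qubits on a cube in $\mathbb Z^D$. Let $H=\sum_Ph_PP$ be a sum of Pauli strings of diameter at most $r_0$, with real $|h_P|\le1$. Consider the states

$$\rho\propto e^{-zH}\,\omega\,e^{-\bar zH},\qquad z\in\mathbb C,\tag{2}$$

where $\omega$ is a product of single-qubit states. Gibbs states correspond to $z=\beta/2$ and $\omega\propto\mathbb 1$. Quenches correspond to $z=i\tau$.

**Theorem III.1.** *Let $\rho$ be as in (2), and let $A$ and $B$ be any disjoint sets of sites. For every integer $L\ge2$ with $1+|z|\le L\le n^{1/D}$, there is a channel $T:B\to A'$ that is a tensor product over blocks of side at most $L$, uses $n\,2^{O(L^D)}$ gates, and satisfies*

$$-\log\big(d_AF_T(\rho)\big)\le H_{\min}(A|B)_\rho+O\!\left(n\sqrt{\frac{1+|z|}{L}}\,\log L\right).$$

*The implicit constants depend only on $D$, $r_0$ and the gate set.*

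The proof is in Appendix D. For fixed $z$, a large constant $L$ gives a decoder of linear size with gap at most $\varepsilon n$. Taking $L^D$ to be a small multiple of $\log n$ gives, whenever $p(n)\ge n^{1+\varepsilon}$,

$$H^{\mathrm c}_{\min}(A|B)_\rho-H_{\min}(A|B)_\rho=O\!\left(\frac{n\sqrt{1+|z|}\,\log\log n}{(\log n)^{1/(2D)}}\right).$$

This is $o(n)$ as long as $|z|=o\big((\log n)^{1/D}/(\log\log n)^2\big)$. Applying $T$ to each of $k$ copies multiplies the gate count and the bound by $k$.

The theorem needs no commutativity, translation invariance or decay of correlations, so it also holds at and below thermal phase transitions. We do not compare $\rho$ with a state in which the blocks are decoupled. Instead, we show that few operators on each block are needed to describe $\rho^{1/2}$ to exponential accuracy. A tensor-norm argument then shows that product decoders are nearly optimal.

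## IV. Discussion and open problems

Nearly maximal separations do not require Haar randomness or cryptography. They occur in equilibrium at constant temperature, and after constant time in a standard spin glass. Lattice geometry reduces them to $o(n)$. The latter statement is compatible with [5, 6], which concern a different task and do not give an extensive min-entropy gap at fixed temperature or depth.

Several limitations remain.

- The Hamiltonian of Theorem II.1 is designed for the purpose. Its norm is extensive, but we do not bound the interaction strength at each individual site. It would be interesting to prove a comparable separation for Gibbs states of a textbook model, or on bounded-degree expander graphs.
- The constants $K$, $\beta_*$ and $\tau_0$ are very large. Obtaining one constant locality that defeats all polynomials appears to require a hardness assumption.
- The decoder of Theorem III.1 is non-uniform, as the definition allows. We do not show how to find it efficiently, and we do not know the optimal rate in $L$. Lattice ground states are not covered.

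---

# Supplemental Material

## A. Preliminaries

Logarithms are to base 2, and $h_2$ is the binary entropy. For matrices, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_4$ denote the operator norm and the Schatten 2- and 4-norms. For vectors, $\|\cdot\|$ and $\|\cdot\|_1$ denote the $\ell_2$ and $\ell_1$ norms. Lattice distances are measured in $\ell_\infty$. We use the following standard facts.

**Min-entropy [11].** $H_{\min}$ is additive under tensor products and is at most $S(A|B)$. The Choi operator $M_T=d_A(\mathrm{Id}\otimes T^*)(|\Omega\rangle\langle\Omega|)$ satisfies $0\le M_T\le d_A\mathbb 1$ and $\operatorname{Tr}[M_T\rho]=d_AF_T(\rho)$. The completely depolarizing channel has $M_T=\mathbb 1/d_A$.

**Counting.** For $p(n)=n^a$, the number of size-$p$ tests on at most $p(n)$ copies is $2^{O(n^{a+1}\log n)}$. Indeed, a test involves $O(n^{a+1})$ wires and is specified by its gates and its measured wires.

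**Sauer–Shelah lemma [15].** If $\mathcal F\subseteq\{\pm1\}^N$ has more than $\sum_{j<s}\binom Nj$ elements, then there is a set of $s$ coordinates on which $\mathcal F$ takes all $2^s$ patterns.

**Auerbach's lemma [16].** A finite-dimensional normed space has a basis of unit vectors whose dual basis consists of functionals of norm one.

**Synthesis [17].** By the Solovay–Kitaev theorem, a channel with at most $b$ input and $b$ output qubits can be implemented to diamond-norm error $4^{-b}/2$ with $2^{O(b)}$ gates.

## B. States with Gaussian spin-glass phases

### B.1 Setting

We may assume $p(n)=n^a$. Fix an integer $\ell\ge a+4$ and $\alpha\in(0,\frac12)$, and set

$$q=2\ell,\qquad\delta=\tfrac12(\alpha/\ell)^\ell .$$

Let $\tau\ge2/\delta^2$. For $\sigma\in[-1,1]^N$ and an $N^\ell\times N^\ell$ matrix $J$, define

$$u(\sigma)=(\sigma/\sqrt N)^{\otimes\ell},\qquad f_J(\sigma)=\tau\sqrt N\;u(\sigma)^{\mathsf T}J\,u(\sigma).$$

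Then $\|u(\sigma)\|\le1$, and $f_J$ is linear in $J$, which may be complex. Expectations are over real $J$ with independent standard Gaussian entries. In that case $f_J/\tau$ is the $q$-spin glass energy on $N$ spins.

Let $N\le n\le2N$, with $N$ large. To each computational basis state $x=(x_A,x_B)$ of $n$ qubits, split evenly, we attach a vector $\sigma(x)=(\sigma_A(x_A),\sigma_B(x_B))\in[-1,1]^N$. We abbreviate $u(x)=u(\sigma(x))$ and $f_J(x)=f_J(\sigma(x))$.

A map into $[-1,1]^N$ *has at most $\Phi$ faces* if its domain splits into at most $\Phi$ classes such that, on each class, the map is injective and each coordinate is either constant or $\pm1$-valued. We assume that the three maps $\sigma$, $(\sigma_A,0)$ and $(0,\sigma_B)$ have at most $\Phi$ faces. In particular $2^n\le\Phi\,2^N$. Put

$$\Xi=\Phi\,2^{h_2(\alpha)N},\qquad|\psi_J\rangle=2^{-n/2}\sum_xe^{if_J(x)}|x\rangle .$$

### B.2 Exposed configurations

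Let $\Pi_{j,i}$ project $(\mathbb R^N)^{\otimes\ell}$ onto the tensors whose $j$-th index equals $i$. We call the $\ell N$ vectors $\Pi_{j,i}b$ the *slices* of $b$. A vector $\sigma$ is *exposed from* a subspace $W$ if there is a witness $b\perp W$ with

$$\|b\|\le1,\qquad\|\Pi_{j,i}b\|\le2/\sqrt N\ \text{ for all }j,i,\qquad\langle b,u(\sigma)\rangle\ge\delta .$$

**Lemma B.1.** *Let $\dim W\le N^{\ell-1}$. For a map with at most $\Phi$ faces, all but at most $\Xi$ points of the domain have an image that is exposed from $W$.*

*Proof.* Suppose that one class contains more than $2^{h_2(\alpha)N}\ge\sum_{j\le\alpha N}\binom Nj$ unexposed points. By the Sauer–Shelah lemma, these points take every sign pattern on some set $I$ of $\lceil\alpha N\rceil$ coordinates. For $\xi\in\{\pm1\}^I$ let

$$\chi(\xi)=N^{-\ell/2}\sum_{\substack{i_1<\dots<i_\ell\\ i_1,\dots,i_\ell\in I}}\xi_{i_1}\cdots\xi_{i_\ell}\;e_{i_1}\otimes\dots\otimes e_{i_\ell}.$$

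Distinct monomials are orthogonal for uniform $\xi$, so $\mathbb E_\xi\,\chi\chi^{\mathsf T}\le N^{-\ell}\mathbb 1$. If $P$ projects onto $W$, then $\mathbb E_\xi\|P\chi\|^2\le1/N$. Choose $\xi$ with $\|P\chi\|\le N^{-1/2}$, and an unexposed $\sigma$ that equals $\xi$ on $I$.

Set $b=\chi-P\chi$. Then $b\perp W$ and $\|b\|\le\|\chi\|\le1$. Each slice of $\chi$ has norm at most $N^{-1/2}$, so each slice of $b$ has norm at most $2N^{-1/2}$. Finally,

$$\langle b,u(\sigma)\rangle\ge\binom{|I|}{\ell}N^{-\ell}-N^{-1/2}\ge2\delta-N^{-1/2}\ge\delta .$$

Thus $\sigma$ is exposed, a contradiction. ∎

### B.3 The moment bound

Call a real matrix $\theta$ *smooth* if

$$|f_\theta(\sigma)-f_\theta(\sigma')|\le4\tau\ell\,\|\sigma-\sigma'\|_1\qquad\text{for all }\sigma,\sigma'\in[-1,1]^N .$$

**Proposition B.2.** *Let $G(J)$ be an entire function of $J$ with values in $2^n\times2^n$ matrices, positive semidefinite for real $J$. Suppose that, for all real $J$, all smooth $\theta$ and all $x,y$,*

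$$|\langle x|G(J+i\theta)|y\rangle|\le\Gamma\,2^{-n}\,e^{f_\theta(y)-f_\theta(x)} .\tag{B1}$$

*Then, for all $t\le t_0:=\lfloor N^{\ell-2}/(\ell+1)\rfloor$,*

$$\big\|\mathbb E\,G(J)^{\otimes t}\big\|\le(2\,\Xi\,\Gamma\,2^{-n})^t .$$

*Proof.* The matrix is Hermitian, so it suffices to bound its absolute column sums. Fix a column $\mathbf y=(y_1,\dots,y_t)$.

*Choice of the shift.* For a row $\mathbf x=(x_1,\dots,x_t)$, define $b_1,\dots,b_t$ recursively. Let $W_r$ be spanned by $u(y_1),\dots,u(y_t)$ and all slices of $b_1,\dots,b_{r-1}$. Then $\dim W_r\le t(1+\ell N)\le N^{\ell-1}$. If $\sigma(x_r)$ is exposed from $W_r$, let $b_r$ be a witness, chosen by a fixed rule. Otherwise let $b_r=0$. Note that $W_r$ depends only on $\mathbf y$ and $x_1,\dots,x_{r-1}$.

For $s<r$ we have $\langle\Pi_{j,i}b_r,\Pi_{j,i}b_s\rangle=\langle b_r,\Pi_{j,i}b_s\rangle=0$. Summing over $i$ gives $b_r\perp b_s$. Set

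$$\theta=\sqrt N\sum_rb_rb_r^{\mathsf T},\qquad\text{so that}\qquad f_\theta(\sigma)=\tau N\sum_r\langle b_r,u(\sigma)\rangle^2 .$$

If $v$ is the number of exposed $x_r$, then

$$\|\theta\|_2^2\le Nv,\qquad f_\theta(y_r)=0\ \text{ for all }r,\qquad\sum_rf_\theta(x_r)\ge\tau\delta^2Nv\ge2Nv .\tag{B2}$$

*The shift is smooth.* Let $\sigma$ and $\sigma'$ differ only in coordinate $i$, by $\Delta$. Telescoping over the tensor factors gives $u(\sigma')-u(\sigma)=\sum_{j=1}^\ell z_j$, where $z_j=\Pi_{j,i}z_j$ and $\|z_j\|\le|\Delta|/\sqrt N$. For fixed $j$ and $i$, the slices $\Pi_{j,i}b_r$ are orthogonal and have norm at most $2/\sqrt N$. Bessel's inequality and the triangle inequality give

$$\Big(\sum_r\langle b_r,u(\sigma')-u(\sigma)\rangle^2\Big)^{1/2}\le\frac{2\ell|\Delta|}{N},\qquad\Big(\sum_r\langle b_r,u(\sigma')+u(\sigma)\rangle^2\Big)^{1/2}\le2 .$$

By Cauchy–Schwarz, $|f_\theta(\sigma')-f_\theta(\sigma)|\le4\tau\ell|\Delta|$. Changing one coordinate at a time shows that $\theta$ is smooth.

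*Moving the contour.* Let $\varphi(J)=\prod_r\langle x_r|G(J)|y_r\rangle$. The matrix $s\theta$ is smooth for $0\le s\le1$, so by (B1) the function $\varphi(J+is\theta)$ is bounded uniformly in real $J$ and in $s\in[0,1]$. Cauchy's theorem in the direction $\theta$ gives

$$\mathbb E\,\varphi(J)=e^{\|\theta\|_2^2/2}\;\mathbb E\big[e^{-i\operatorname{Tr}\theta^{\mathsf T}J}\,\varphi(J+i\theta)\big].$$

By (B1) and (B2),

$$|\mathbb E\,\varphi(J)|\le(\Gamma2^{-n})^t\,e^{-3Nv/2}.$$

Now sum over $x_t$, then over $x_{t-1}$, and so on. In each sum, at most $\Xi$ unexposed points carry the factor $1$, by Lemma B.1. At most $\Phi2^N$ exposed points carry the factor $e^{-3N/2}$. Each sum therefore contributes at most $2\Xi$. ∎

**Corollary B.3.** *Under the same hypotheses, with probability $1-2^{-\Omega(n)}$, for all $k\le p(n)$ and every size-$p$ test $M$ on $k$ copies,*

$$\operatorname{Tr}[M\,G(J)^{\otimes k}]\le(4\,\Xi\,\Gamma\,2^{-n})^k\operatorname{Tr}M .$$

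*Proof.* We have $t_0=\Omega(n^{a+2})$. Fix $k$ and $M\ne0$, and let $j=\lfloor t_0/k\rfloor$, so that $t_0/2\le jk\le t_0$. By Proposition B.2,

$$\mathbb E\big(\operatorname{Tr}[MG^{\otimes k}]\big)^j=\operatorname{Tr}\big[M^{\otimes j}\,\mathbb E\,G^{\otimes jk}\big]\le(\operatorname{Tr}M)^j\,(2\,\Xi\,\Gamma\,2^{-n})^{jk}.$$

By Markov's inequality, the bound fails for this test with probability at most $2^{-t_0/2}$. Take a union bound over the $2^{O(n^{a+1}\log n)}$ tests. ∎

### B.4 Entanglement

**Lemma B.4.** *The marginal $\psi_B$ of $|\psi_J\rangle$ satisfies $\mathbb E\operatorname{Tr}\psi_B^2\le3\,\Xi\,2^{-n/2}$.*

*Proof.* Let $x,x'$ be uniform configurations of $A$, and $y,y'$ of $B$. The purity is the average of $e^{iY}$, where

$$Y=f_J(x,y)-f_J(x',y)+f_J(x',y')-f_J(x,y').$$

For fixed configurations, $Y$ is a centered Gaussian, so $\mathbb E\,e^{iY}=e^{-\operatorname{Var}Y/2}$. Put $u_A(x)=u((\sigma_A(x),0))$, and define $u_B$ likewise. Keep only the entries of $J$ whose row indices are all spins of $A$ and whose column indices are all spins of $B$. This gives

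$$\operatorname{Var}Y\ge\tau^2N\,\|u_A(x)-u_A(x')\|^2\,\|u_B(y)-u_B(y')\|^2 .$$

Apply Lemma B.1 with $W=\operatorname{span}\{u_A(x)\}$. For each $x$, all but $\Xi$ values of $x'$ satisfy $\|u_A(x)-u_A(x')\|\ge\delta$, and the same holds on $B$. Hence $\operatorname{Var}Y\ge\tau^2\delta^4N\ge4N$ outside a fraction $2\,\Xi\,2^{-n/2}$ of the configurations. Since $e^{-2N}\le2^{-n}$, the claim follows. ∎

### B.5 Proof of Theorem II.2

Take $N=n$ and let $\sigma(x)\in\{\pm1\}^n$ be the spin configuration, so that $\Phi=1$. Choose $\alpha$ with $h_2(\alpha)\le\varepsilon/2$, and let $\tau_0=2/\delta^2$. Since $J$ and $-J$ have the same law, we may work with $|\psi_J\rangle$.

The function $\langle x|G(J)|y\rangle=2^{-n}e^{i(f_J(x)-f_J(y))}$ equals the matrix of $|\psi_J\rangle\langle\psi_J|$ for real $J$, and it satisfies (B1) with $\Gamma=1$. By Corollary B.3, the state is $(p,\varepsilon)$-featureless with probability $1-2^{-\Omega(n)}$. By Lemma B.4 and Markov's inequality,

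$$S(A|B)=-S(B)\le\log\operatorname{Tr}\psi_B^2\le-(\tfrac12-\varepsilon)n$$

with probability $1-2^{-\Omega(n)}$. ∎

## C. Separation for Gibbs states

### C.1 The Hamiltonian

Fix $\ell=a+4$, choose $\alpha$ with $h_2(\alpha)\le\varepsilon/2$, and set $\tau=2/\delta^2$. Next let $m\ge32$ be a large power of two, and put

$$w=m^5,\qquad\Lambda=mw,\qquad\eta=\frac{8\tau\ell}{w},\qquad\kappa=\tfrac12e^{2\eta},\qquad\beta_0=m^3\Lambda^2 .$$

In this appendix, implicit constants may depend on $\ell$ and $\tau$, but not on $m$ or $n$. We take $m$ large enough that $\eta\le\frac12$. Note that

$$\kappa-\tfrac12=O(\eta),\qquad\beta_0\eta^3=O(1).$$

The system consists of an even number $\nu$ of cells, half of them in $A$ and half in $B$. Cell $i$ holds $m$ spins $\xi_{i,0},\dots,\xi_{i,m-1}\in\{\pm1\}$ and a clock $c_i\in\{0,\dots,\Lambda-1\}$. Thus $n=\nu(m+\log\Lambda)$. With $N=m\nu$ we have $N\le n\le2N$. Define the soft spins

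$$\sigma_{i,j}(x)=\xi_{i,j}\,\min\{1,\,|c_i-jw|/w\}.$$

In each cell, at most two soft spins have modulus below one. Fixing the clocks and the signs of these spins shows that Section B.1 applies with $\Phi=(4\Lambda)^\nu$. Hence

$$\log\Xi\le n\big(\varepsilon/2+O(m^{-1}\log m)\big).\tag{C1}$$

Join two configurations by an edge if they differ by one of the following moves:

- one clock changes by $\pm1$;
- one spin $\xi_{i,j}$ flips while $c_i=jw$.

Every configuration lies on at most three edges per cell. A flip does not change $\sigma$, and a clock move changes at most two soft spins, each by $1/w$. So $\|\sigma(x)-\sigma(y)\|_1\le2/w$ on every edge.

For an edge $e=\{x,y\}$, let $g=g_e=f_J(x)-f_J(y)$ and

$$H_e=(1+\kappa g^2)\big(|x\rangle\langle x|+|y\rangle\langle y|\big)-(1+ig)\,|x\rangle\langle y|-(1-ig)\,|y\rangle\langle x| .$$

This does not depend on the ordering of $x$ and $y$. Define

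$$H(J)=\sum_eH_e .$$

It is a polynomial in $J$ and is Hermitian for real $J$.

To check locality, group the edges according to the move made in a given cell. Each group sums to operators on that cell multiplied by polynomials of degree at most $2q$ in the soft spins of the other cells. Each soft spin is a diagonal operator on a single cell. Hence $H(J)$ is $K$-local for $K=(2q+2)(m+\log\Lambda)$. Every multiple $n$ of $K$ corresponds to an even $\nu$.

### C.2 Comparison with the free Hamiltonian

Let $H_0=H(0)$, which is the graph Laplacian. Let $\mathcal Z$ be the set of Pauli $Z$-strings supported on at most $\nu/m$ cells. Then $|\mathcal Z|\le2^\nu2^{n/m}\le8^\nu$. Let $\Pi$ project onto the span of the orthonormal vectors $P|+\rangle^{\otimes n}$, $P\in\mathcal Z$.

**Lemma C.1.** *$H_0\ge\gamma(\mathbb 1-\Pi)$, where $\gamma=\nu/(m\Lambda^2)$.*

*Proof.* $H_0$ is a sum of single-cell operators

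$$\mathcal L=\mathcal L_{\rm path}+\sum_j|jw\rangle\langle jw|\otimes(\mathbb 1-X_j),$$

where $\mathcal L_{\rm path}$ is the Laplacian of the path on $\Lambda$ vertices. Diagonalize all $X_j$. If all equal $+1$, we obtain the path Laplacian, whose kernel is the uniform vector and whose gap is $2-2\cos(\pi/\Lambda)\ge\Lambda^{-2}$.

In any other sector there is a potential of height 2 at some point $c_0$. Summing along the path from $c_0$ and using Cauchy–Schwarz gives $|v(c)|^2\le\Lambda\langle v,\mathcal Lv\rangle$ for every $c$. So $\mathcal L\ge\Lambda^{-2}$ in that sector.

Thus $H_0$ is at least $\Lambda^{-2}$ times the number of cells that are not in the uniform state. This number exceeds $\nu/m$ on the range of $\mathbb 1-\Pi$. ∎

**Lemma C.2.** *For real $J$, let $U=\sum_xe^{if_J(x)}|x\rangle\langle x|$. Then $UH_0U^\dagger\le2H(J)$. In particular $H(J)\ge0$. Moreover, $\mathbb E\langle\psi_J|H(J)|\psi_J\rangle=O(\nu\eta^3)$.*

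*Proof.* On an edge, write $1+ig=re^{i\phi}$ with $r=\sqrt{1+g^2}$ and $\phi=\arctan g$. Since $\kappa\ge\frac12$ and $1+g^2/2-r=(r-1)^2/2$,

$$\langle v,H_ev\rangle\ge|v_x-e^{i\phi}v_y|^2+\tfrac12(r-1)^2\big(|v_x|^2+|v_y|^2\big).$$

Comparing derivatives in $|g|$ shows that $|g-\phi|\le r-1$. Therefore

$$|v_x-e^{ig}v_y|\le|v_x-e^{i\phi}v_y|+(r-1)\min\{|v_x|,|v_y|\}.$$

Squaring gives $|v_x-e^{ig}v_y|^2\le2\langle v,H_ev\rangle$. The left side, summed over edges, is $\langle v,UH_0U^\dagger v\rangle$.

For the last claim, use $\cos g+g\sin g\ge1+g^2/2-g^4/8$ to obtain

$$\langle\psi_J|H_e|\psi_J\rangle=2^{1-n}\big(1+\kappa g^2-\cos g-g\sin g\big)\le2^{1-n}\big((\kappa-\tfrac12)g^2+g^4/8\big).$$

The variable $g$ is a centered Gaussian with standard deviation at most $\tau q\,\|\sigma(x)-\sigma(y)\|\le\eta$. There are $O(\nu2^n)$ edges, and the claim follows. ∎

### C.3 The heat kernel at complex couplings

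The next lemma is the key estimate, and it holds for every real $J$. Its proof combines conjugation by an exponential weight [18] with Nash's method for heat kernels [19].

**Lemma C.3.** *The function $G(J)=e^{-\beta_0H(J)}$ satisfies (B1) with $\Gamma=2^{O(\nu)}$.*

*Proof.* Let $J$ be real and $\theta$ smooth. Regard $f_\theta$ as a diagonal operator, and put

$$\tilde H=e^{f_\theta}\,H(J+i\theta)\,e^{-f_\theta}.$$

We must show that every entry of $e^{-\beta_0\tilde H}$ has modulus at most $2^{O(\nu)}2^{-n}$.

*One edge.* On an edge $\{x,y\}$, let $h=f_\theta(x)-f_\theta(y)$. Smoothness gives $|h|\le\eta$. The shift replaces $g$ by $g+ih$. So the edge contributes to $\tilde H$ two diagonal entries with real part

$$d=1+\kappa(g^2-h^2)$$

and two off-diagonal entries with moduli

$$\mu_\pm=e^{\pm h}\sqrt{(1\mp h)^2+g^2}\ \ge\ \tfrac12 .$$

Taylor expansion gives $e^{\pm2h}(1\mp h)^2=1-h^2+O(\eta^3)$, and $e^{\pm2h}\le2\kappa$. Hence, uniformly in $g$,

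$$\mu_\pm\le\frac{1+\mu_\pm^2}{2}\le1-\frac{h^2}{2}+\kappa g^2+O(\eta^3)\le d+C\eta^3\tag{C2}$$

for an absolute constant $C>0$.

*Two consequences.* Let $\hat H=\tilde H+3C\nu\eta^3\,\mathbb 1$. By (C2), the real part of each diagonal entry of $\hat H$ is at least the sum of the moduli of the other entries in its column, and likewise for its row. Thus $\|\mathbb 1-s\hat H\|_{\ell_1\to\ell_1}\le1+O(s^2)$ as $s\downarrow0$. It follows that $e^{-s\hat H}$ is an $\ell_1$ contraction for all $s\ge0$. The same holds for $e^{-s\hat H^\dagger}$.

Also by (C2), writing $|v|$ for the entrywise modulus of a vector $v$,

$$\operatorname{Re}\langle v,\hat Hv\rangle\ge\sum_{\{x,y\}}\frac{\mu_++\mu_-}{2}\big(|v_x|-|v_y|\big)^2\ge\tfrac12\big\langle|v|,H_0|v|\big\rangle .$$

*Decay of the norm.* Let $v_s=e^{-s\hat H}|y\rangle$, so that $\|v_s\|_1\le1$. Each vector $P|+\rangle^{\otimes n}$ has entries of modulus $2^{-n/2}$, so $\big\|\Pi|v_s|\big\|^2\le8^\nu2^{-n}$. Lemma C.1 now gives

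$$\frac{d}{ds}\|v_s\|^2=-2\operatorname{Re}\langle v_s,\hat Hv_s\rangle\le-\gamma\big(\|v_s\|^2-8^\nu2^{-n}\big).$$

At $s=\beta_0/2$ we have $\gamma s=m^2\nu/2\ge n$. Therefore $\|v_s\|^2\le8^\nu2^{-n}+e^{-n}\le2\cdot8^\nu2^{-n}$.

The same bound holds for $e^{-\beta_0\hat H^\dagger/2}|x\rangle$. By Cauchy–Schwarz,

$$|\langle x|e^{-\beta_0\hat H}|y\rangle|\le2\cdot8^\nu\,2^{-n}.$$

Returning to $\tilde H$ costs a factor $e^{3C\beta_0\nu\eta^3}=2^{O(\nu)}$. ∎

### C.4 Proof of Theorem II.1

For large $n$, the following four events hold simultaneously with probability at least $3/4$.

1. The conclusion of Corollary B.3 holds for $G=e^{-\beta_0H(J)}$, with $\Gamma=2^{O(\nu)}$.
2. The ground energy satisfies $e_0=O(\nu\eta^3)$.
3. $\operatorname{Tr}\psi_B^2\le30\,\Xi\,2^{-n/2}$.
4. As a $q$-linear form, $J$ is bounded by $O(\sqrt N)$ on $q$-tuples of unit vectors.

Event 1 has probability $1-o(1)$ by Lemma C.3. Events 2 and 3 each have probability at least $9/10$, by Lemmas C.2 and B.4 and Markov's inequality. Event 4 has probability $1-o(1)$, by the Gaussian tail bound and a $1/(2q)$-net of the sphere in each argument. Fix such a $J$, write $H=H(J)$, and let $\beta\in[\beta_0,\infty]$.

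*The state is featureless.* Since $\operatorname{Tr}e^{-\beta(H-e_0)}\ge1$,

$$\rho_\beta\le e^{-\beta(H-e_0)}\le e^{-\beta_0(H-e_0)}\le2^{O(\nu)}\,G .$$

By event 1, every size-$p$ test on $k\le p(n)$ copies satisfies

$$\operatorname{Tr}[M\rho_\beta^{\otimes k}]\le\big(\Xi\,2^{O(\nu)}\,2^{-n}\big)^k\operatorname{Tr}M .$$

By (C1) and $\nu\le n/m$, the state is $(p,\varepsilon)$-featureless once $m$ is large.

*The state is entangled.* The Gibbs variational principle gives $\operatorname{Tr}[\rho_\beta H]\le e_0+n/\beta_0$. Let $\Pi'=U\Pi U^\dagger$. By Lemmas C.1 and C.2,

$$\operatorname{Tr}[\rho_\beta(\mathbb 1-\Pi')]\le\frac2\gamma\Big(e_0+\frac n{\beta_0}\Big)=O(m\Lambda^2\eta^3)+O(1/m)=O(1/m).$$

By the gentle measurement lemma, $\rho'=\Pi'\rho_\beta\Pi'/\operatorname{Tr}[\Pi'\rho_\beta]$ is within trace distance $O(m^{-1/2})$ of $\rho_\beta$.

Since $U$ commutes with $Z$-strings, the range of $\Pi'$ has the orthonormal basis $\{P|\psi_J\rangle:P\in\mathcal Z\}$. View these vectors as $d_A\times d_B$ matrices. Each $P$ is a product unitary across the cut, so they all have the same singular values as $\psi_J$. A unit vector $\varphi$ in their span therefore satisfies $\|\varphi\|_4\le|\mathcal Z|^{1/2}\|\psi_J\|_4$, that is,

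$$\operatorname{Tr}\varphi_B^2\le|\mathcal Z|^2\operatorname{Tr}\psi_B^2 .$$

Purity is convex, so the same bound holds for $\rho'_B$. Moreover $S(AB)_{\rho'}\le\log|\mathcal Z|$. By event 3,

$$S(A|B)_{\rho'}\le3\log|\mathcal Z|+\log\operatorname{Tr}\psi_B^2\le-\frac n2+\log\Xi+O(\nu).$$

Fannes' inequality [17], applied to $AB$ and to $B$, shows that replacing $\rho'$ by $\rho_\beta$ changes this by at most $O(n/\sqrt m)+O(1)$. By (C1), $S(A|B)_{\rho_\beta}\le-(\frac12-\varepsilon)n$ once $m$ and $n$ are large.

*The norm is extensive.* Bounding $\|H\|$ by the largest absolute row sum gives

$$\|H\|=O\Big(\nu+\max_x\sum_{e\ni x}g_e^2\Big).$$

By event 4, on $[-1,1]^N$ the gradient of $f_J$ has norm $O(\sqrt N)$ and its Hessian has norm $O(1)$. Let $\nabla_i$ denote the gradient with respect to the soft spins of cell $i$. For an edge at $x$ that moves cell $i$, Taylor's theorem gives $|g_e|=O(\|\nabla_if_J(\sigma(x))\|+1)$. There are at most three such edges per cell, so $\sum_{e\ni x}g_e^2=O(N)$. Thus $\|H\|\le C_1n$ for a constant $C_1$.

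Replace $H$ by $H/C_1$ and set $\beta_*=C_1\beta_0$. The two min-entropy bounds follow from (1), from $H_{\min}\le S(A|B)$, and from additivity. ∎

## D. Recovery on lattices

Partition the lattice into $\nu$ boxes $Q$ of side at most $L$, with $n/L^D\le\nu\le2^Dn/L^D$. Let $c=c(D,r_0)$ bound the number of terms of $H$ acting on any one site, so that $\|H\|\le cn$.

### D.1 Product decoders

For an operator $X$ on the whole lattice, define

$$\mathcal N(X)=\max_T\|M_T^{1/2}X\|_2 ,$$

where $M_T$ acts as the identity outside $AB$. This is a norm, and $\mathcal N(X)^2=2^{-H_{\min}(A|B)}$ for the unnormalized state $XX^\dagger$.

Let $\mathcal N_\otimes$ be defined in the same way, with $T$ restricted to products of channels $T_Q:B\cap Q\to(A\cap Q)'$. Let $\mathcal N_Q$ be the analogue of $\mathcal N$ for the single block $Q$. By Appendix A,

$$d_A^{-1/2}\|X\|_2\le\mathcal N_\otimes(X)\le\mathcal N(X)\le d_A^{1/2}\|X\|_2,\qquad\mathcal N\Big(\bigotimes_QX_Q\Big)=\prod_Q\mathcal N_Q(X_Q).\tag{D1}$$

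For a tuple $\mathbf r=(r_Q)$ of nonnegative integers, write $|\mathbf r|=\sum_Qr_Q$.

**Lemma D.1.** *For each block, let $S_Q^0\subseteq S_Q^1\subseteq\cdots$ be spaces of operators on $Q$ with $\dim S_Q^r\le\chi_r$, where $\chi_r$ is nondecreasing. If $X\in\sum_{|\mathbf r|\le R}\bigotimes_QS_Q^{r_Q}$, then*

$$\mathcal N(X)\le\mathcal N_\otimes(X)\sum_{|\mathbf r|\le R}\prod_Q2\chi_{r_Q}.$$

*Proof.* The norm $\mathcal N_Q$ is the supremum of the functionals $X_Q\mapsto\operatorname{Tr}[Y^\dagger M_{T_Q}^{1/2}X_Q]$ with $\|Y\|_2=1$, taken in absolute value. Its dual unit ball is therefore the closed convex hull of these functionals. By Cauchy–Schwarz, a tensor product of such functionals is bounded by $\mathcal N_\otimes$. Taking convex combinations, any functionals $\varphi_Q$ of dual norm at most one satisfy

$$\Big|\Big(\bigotimes_Q\varphi_Q\Big)(X)\Big|\le\mathcal N_\otimes(X).\tag{D2}$$

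By Auerbach's lemma and the Hahn–Banach theorem, there is a projection $\mathcal P_{Q,r}$ onto $S_Q^r$ that is a sum of at most $\chi_r$ maps $X_Q\mapsto\varphi(X_Q)\,e$, with $\varphi$ and $e$ of norm one. Let $\Delta_{Q,r}=\mathcal P_{Q,r}-\mathcal P_{Q,r-1}$, with $\mathcal P_{Q,-1}=0$. This is a sum of at most $2\chi_r$ such maps.

On $S_Q^r$, the maps $\Delta_{Q,r'}$ vanish for $r'>r$, and those with $r'\le r$ sum to the identity. Hence

$$X=\sum_{|\mathbf r|\le R}\Big(\bigotimes_Q\Delta_{Q,r_Q}\Big)X .$$

Expand each $\Delta_{Q,r_Q}$ into rank-one maps. By (D1) and (D2), every resulting term has $\mathcal N$-norm at most $\mathcal N_\otimes(X)$. ∎

### D.2 Counting operators on a block

The *depth* of a site in $Q$ is its distance from $\mathbb Z^D\setminus Q$. Let $\Sigma_j$ be the set of sites of depth at most $jr_0$, so that $|\Sigma_j|=O(jL^{D-1})$. Let $H_Q$ be the sum of the terms contained in $Q$. Every other term acts within $Q$ only on $\Sigma_1$. Define

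$$V_Q^r=\operatorname{span}\{Y_0H_QY_1\cdots H_QY_{r'}\;:\;r'\le r,\ \text{each }Y_i\text{ supported on }\Sigma_1\}.$$

The next lemma adapts the moving-cut argument of Arad, Kitaev, Landau and Vazirani [20], which was applied to thermal states in [21].

**Lemma D.2.** *For every integer $1\le w\le L$ and every $r\ge0$,*

$$\log\dim V_Q^r=O\big((wL^{D-1}+r/w)\log L\big).$$

*Proof.* If $r>L^{D+1}$, then $\log\dim V_Q^r\le2L^D\le2r/w$. So assume $r\le L^{D+1}$.

A term of $H_Q$ *crosses cut $j$* if it meets both $\Sigma_j$ and $Q\setminus\Sigma_j$. Depth varies by at most $r_0$ over a term, so each term crosses at most one cut. For $j=1,\dots,w$, multiply the terms crossing cut $j$ by a variable $\lambda_j$, and call the result $H_Q(\lambda)$.

A word $Y_0H_Q(\lambda)Y_1\cdots H_Q(\lambda)Y_{r'}$ is a polynomial in $\lambda$ of total degree at most $r$. Its value at $\lambda=(1,\dots,1)$ is the sum of its coefficients. In each monomial, some $\lambda_j$ has exponent $s\le r/w$. By interpolation, the coefficient of that monomial is a linear combination of coefficients of $\lambda_j^s$, evaluated with the other variables on the grid $\{0,\dots,r\}^{w-1}$.

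Fix $j$ and a grid point. Then $H_Q(\lambda)$ is the sum of an operator on $\Sigma_j$, an operator $H_{\rm in}$ on $Q\setminus\Sigma_j$, and $\lambda_j$ times the crossing terms. The $Y_i$ act on $\Sigma_j$. So the coefficient of $\lambda_j^s$ lies in the tensor product of all operators on $\Sigma_j$ with the span of the words

$$H_{\rm in}^{i_0}P_1H_{\rm in}^{i_1}\cdots P_{\lfloor r/w\rfloor}H_{\rm in}^{i_{\lfloor r/w\rfloor}} .$$

Here all exponents are at most $r$, and each $P_i$ is the identity or the inner part of a crossing term. This space does not depend on the $Y_i$. Summing over $j$ and the grid points gives

$$\dim V_Q^r\le w\,(r+1)^{w}\;4^{|\Sigma_w|}\,\big[(r+1)(cL^D+1)\big]^{r/w}.$$

Since $\log(r+1)=O(\log L)$, the claim follows. ∎

### D.3 Proof of Theorem III.1

Put $\zeta=1+|z|$ and $X=e^{-zH}\omega^{1/2}$, so that $\rho\propto XX^\dagger$ and $\|X\|_2\ge e^{-c|z|n}$.

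*Truncation.* Let $\tilde X$ be obtained by truncating the Taylor series of $e^{-zH}$ at degree $R$. If $R\ge2ec|z|n$, then $\|X-\tilde X\|_2\le2^{-R}$. Some $R=O(\zeta n)$ therefore gives $\|X-\tilde X\|_2\le\|X\|_2/(2d_A)$. By (D1),

$$\mathcal N(X-\tilde X)\le\tfrac12\,\mathcal N_\otimes(X).\tag{D3}$$

*Product decoders for the truncation.* Write $H$ as $\sum_QH_Q$ plus Pauli strings that meet several blocks, and expand its powers. Every word of length at most $R$ lies in $\bigotimes_QV_Q^{r_Q}$, where $r_Q$ counts the occurrences of $H_Q$, so $|\mathbf r|\le R$. Since $\omega$ is a product state, Lemma D.1 applies to $\tilde X$ with $S_Q^r=V_Q^r\,\omega_Q^{1/2}$.

Choose $w=\lceil\sqrt{\zeta L}\rceil\le L$. The number of tuples $\mathbf r$ is $\binom{R+\nu}{\nu}=2^{O(\nu\log L)}$. By Lemma D.2, $\mathcal N(\tilde X)\le\Gamma\,\mathcal N_\otimes(\tilde X)$, where

$$\log\Gamma=O\big((\nu wL^{D-1}+R/w)\log L\big)=O\big(n\sqrt{\zeta/L}\,\log L\big).$$

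Together with (D3), this gives

$$\mathcal N(X)\le2\,\mathcal N(\tilde X)\le2\Gamma\,\mathcal N_\otimes(\tilde X)\le3\Gamma\,\mathcal N_\otimes(X).$$

So some product channel $\bigotimes_QT_Q$ attains $H_{\min}(A|B)_\rho$ up to $2\log(3\Gamma)$.

*Synthesis.* The fidelity may be exponentially small, so we need a multiplicative guarantee for the implemented channel. Let $d_Q=2^{|A\cap Q|}$. The equal mixture of $T_Q$ and the completely depolarizing channel has Choi operator $\frac12M_{T_Q}+\mathbb 1/(2d_Q)$. Implement this mixture to diamond-norm error $1/(2d_Q^2)$, using $2^{O(L^D)}$ gates. Its Choi operator then changes by at most $1/(2d_Q)$ in operator norm, so it remains at least $\frac12M_{T_Q}$.

The product $T$ of the implemented channels satisfies $M_T\ge2^{-\nu}\bigotimes_QM_{T_Q}$ and uses $n\,2^{O(L^D)}$ gates. The additional loss of $\nu$ bits is absorbed in the stated bound. ∎

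**Remark D.3.** The argument also covers a nearest-neighbour circuit $U$ of depth $\tau\ge1$ applied to $\omega$. The operator Schmidt rank of $X=U\omega^{1/2}$ between any block and its complement is $2^{O(\tau L^{D-1})}$. Lemma D.1 with $R=0$ then gives a product decoder with $n\,2^{O(L^D)}$ gates and gap $O(n\tau/L)$.
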